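\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\overline{T}}
\newcommand{\CBF}{\mathcal{CBF}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Limits to higher order convexity in the iterated failure rate ordering of Gamma and Weibull distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Gamma distributions, or two Weibull distributions, with shapes $1<\alpha<\beta$ are known to be ordered in the iterated failure rate sense: for every $s$, the increasing map $d_s$ that carries the $s$-iterated distribution of shape $\alpha$ to that of shape $\beta$ is concave. For $s=1$ this map is even a complete Bernstein function, so all its derivatives alternate in sign. We show that the complete Bernstein property fails for every $s\geq2$ when $1<\alpha<\beta$, and holds for every $s$ when $\alpha<\beta\leq1$. For Gamma shapes $\alpha<\beta$, it holds for all $s$ if and only if $\alpha\leq1$ and $\beta\leq2$, and there are pairs that keep it for any prescribed number of iterations and lose it later. For Weibull shapes $2\leq\alpha<\beta$ and every $s\geq2$, already the third derivative of $d_s$ changes sign.
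\end{abstract}

\section{Introduction}
Lifetime distributions are often compared through the shape of the increasing map that transforms one into the other. Convexity of this map defines the order of van Zwet~\cite{vZ}, who proved that it ranks the Gamma distributions by their shape parameter. Ageing notions for iterated tails were considered by Averous and Meste~\cite{AM} and by Fagiuoli and Pellerey~\cite{FP}. Applying van Zwet's order to the $s$-iterated tails gives the $s$-IFR order of Nanda, Hazra, Al-Mutairi and Ghitany~\cite{NHAG}. Arab and Oliveira~\cite{AO} proved, by counting sign changes, that two Gamma or two Weibull distributions with shapes $1<\alpha<\beta$, or $\alpha<1<\beta$, are $s$-IFR ordered for every $s$. In other words, the map $d_s$ from the iterated distribution of shape $\alpha$ to that of shape $\beta$ is concave. This is not a formal consequence of the case $s=1$, as Arab, Hadjikyriakou and Oliveira~\cite{AHO} showed that the order is in general not inherited from one iteration to the next.

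Signs of higher derivatives of such maps were proposed as orderings by Oja~\cite{Oja}. The third derivative gives a kurtosis comparison, which Eberl and Klar~\cite{EK} studied and applied to the Weibull family. For that family $d_1(x)=x^{\alpha/\beta}$, which is a complete Bernstein function, that is, a nonnegative operator monotone function. Analytic properties of this kind are known for several related special functions: see Ismail and Kelker~\cite{IK} for quotients of Tricomi functions, Pedersen~\cite{Ped} for inverses of Euler's function $\Gamma$, and Baricz, Prabhu, Sahoo and Singh~\cite{BPSS} for Mills ratios of gamma-gamma distributions. For $s\geq2$ we know of no earlier result on $d_s$ that goes beyond the second derivative.

We ask how far the concavity in \cite{AO} can be improved in this direction. For shapes $0<\alpha<\beta$, the answers are the following.
\begin{enumerate}
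\item In both families, $d_s$ is a complete Bernstein function if $s=1$ or $\beta\leq1$. It is never one if $s\geq2$ and $\alpha>1$.
\item In the Gamma family, $d_s$ is a complete Bernstein function for all $s$ exactly when $\alpha\leq1$ and $\beta\leq2$. For fixed $s\geq2$ and $\beta>2$, the property holds exactly when $\alpha$ does not exceed a threshold $\tau_s(\beta)<1$. This threshold tends to $1$ as $\beta\downarrow2$ and, for fixed $\beta$, vanishes for large $s$.
\item For $s\geq2$, the third derivative of $d_s$ changes sign for Weibull shapes with $\alpha\geq2$ and for Gamma shapes with $\alpha\geq s$. For $s=2,3$ it does so in both families whenever $\alpha>1$.
\end{enumerate}
We do not compute the value of $\tau_s(\beta)$, and for $s\geq2$ we do not classify the Weibull pairs with $\alpha\leq1<\beta$.

The hardest part is the negative result for Gamma distributions. It rests on showing that every critical value of the iterated tail in the upper half-plane turns clockwise as the shape increases (Lemma~\ref{lem:crit}).

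Section~\ref{sec:def} collects the definitions and tools. Section~\ref{sec:rate} proves a hereditary property of iterated failure rates. Section~\ref{sec:ord} gives a sufficient condition for the stronger ordering and an obstruction to it, and Section~\ref{sec:app} treats the two families.

\section{Definitions and basic tools}
\label{sec:def}
All lifetimes below have a smooth positive density on $(0,\infty)$ and finite moments of every positive order. Throughout, $s\geq1$ is an integer, $n=s-1$, and $\HH$ is the open upper half-plane. We use the closed form of the iterated tails given in \cite{AO}.

\begin{definition}
The $s$-iterated tail and the $s$-iterated failure rate of $X$ are
$$
\T_{X,s}(x)=\frac{1}{\dE X^{n}}\int_x^\infty(t-x)^{n}f_X(t)\,dt,\qquad r_{X,s}=-\frac{\T_{X,s}'}{\T_{X,s}}.
$$
Given $X$ and $Y$, put $d_s=\T_{X,s}^{-1}\circ\T_{Y,s}$. Then $X$ is more $s$-IFR than $Y$ if $d_s$ is concave.
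\end{definition}
Thus $d_s$ is the inverse of the function $c_s$ of \cite{AO}. The class $\CBF$ of complete Bernstein functions consists of the functions
\begin{equation}
\label{eq:cbf}
f(x)=b_0+b_1x+\int_{(0,\infty)}\frac{x}{x+t}\,\sigma(dt),\qquad x>0,
\end{equation}
where $b_0,b_1\geq0$ and $\sigma$ is a positive measure that makes the integral finite. Such a function satisfies $(-1)^{k-1}f^{(k)}\geq0$ for all $k\geq1$. If it is not constant, then $0<\arg f(z)\leq\arg z$ on $\HH$.

\begin{lemma}[{\cite[Chapters 6 and 7]{SSV}}]
\label{lem:cbf}
A function $f:(0,\infty)\to[0,\infty)$ is in $\CBF$ if and only if it extends holomorphically to $\mathbb{C}\setminus(-\infty,0]$ with $\im f\geq0$ on $\HH$. The class $\CBF$ is a convex cone, closed under composition and under finite pointwise limits.
\end{lemma}
If $f$ is real analytic on $(0,\infty)$, a holomorphic function on $\HH$ that continues $f$ near one positive point does so near all of them, and extends to the cut plane by reflection. We use this without further comment.

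\begin{definition}
We write $X\preceq_sY$ if $d_s\in\CBF$.
\end{definition}
This relation is transitive and implies the $s$-IFR order. Neither the relation nor the signs of the derivatives of $d_s$ are affected by rescaling $X$ or $Y$.

For $C>0$, let $\cR_C$ be the class of real functions $R$ on $(0,\infty)$ that extend holomorphically to the cut plane with
$$
0\leq-\im R(z)\leq C\arg z,\qquad z\in\HH.
$$
The next lemma is a form of Loewner's method of generating monotone functions by flows (see \cite{Loe}).

\begin{lemma}
\label{lem:flow}
Let $v$ be $C^1$ on $[t_0,t_1]\times(0,\infty)$. Suppose that, for each $x>0$, the problem $\partial_t\xi=v(t,\xi)$, $\xi(t_0,x)=x$, has a positive solution on $[t_0,t_1]$. Assume that $v(t,\cdot)\in\CBF$ for all $t$, or that $x\mapsto v(t,x)/x$ is in $\cR_C$ for all $t$, with a fixed $C$. Then $\xi(t_1,\cdot)\in\CBF$.
\end{lemma}
\begin{proof}
In the first case, Euler's scheme represents $\xi(t_1,\cdot)$ as a pointwise limit of compositions of the maps $x+\delta v(t,x)$, which are in $\CBF$. In the second case, apply the scheme to $\log\xi$. The steps are now $x\exp(\delta v(t,x)/x)$. If $\delta C\leq1$, their argument at $z\in\HH$ lies in $[0,\arg z]$, so they are in $\CBF$.
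\end{proof}

\section{Iterated failure rates}
\label{sec:rate}
For a given $Y$ and $k\geq1$, consider the averaging operator
$$
\cA_kg(x)=-\frac{1}{\T_{Y,k}(x)}\int_x^\infty g(u)\,\T_{Y,k}'(u)\,du.
$$
Induction and Fubini's theorem give
\begin{equation}
\label{eq:avg}
\cA_k\cdots\cA_1g(x)=\frac{\int_x^\infty(t-x)^{k-1}g(t)f_Y(t)\,dt}{\int_x^\infty(t-x)^{k-1}f_Y(t)\,dt}.
\end{equation}
The first assertion below is a version of the stability of generalized gamma convolutions under weighting by negative powers (see Bondesson~\cite{Bon}). We give a direct proof, which also yields the second assertion.

\begin{theorem}
\label{thm:her}
If $1/r_{Y,1}\in\CBF$, then $1/r_{Y,k}\in\CBF$ for every $k\geq1$. Moreover, each $\cA_k$ then maps $\cR_C$ into itself.
\end{theorem}
\begin{proof}
Write $m_k=1/r_{Y,k}$ and assume $m_k\in\CBF$. The function $\varphi_t(x)=\T_{Y,k}^{-1}(e^{-t}\T_{Y,k}(x))$ solves $\partial_t\varphi_t=m_k(\varphi_t)$, so $\varphi_t\in\CBF$ by Lemma~\ref{lem:flow}. A change of variable gives
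\begin{equation}
\label{eq:phi}
\cA_kg(x)=\int_0^\infty g(\varphi_t(x))e^{-t}\,dt.
\end{equation}
Since $m_{k+1}=\cA_km_k$, Lemma~\ref{lem:cbf} shows that $m_{k+1}\in\CBF$.

Let $R\in\cR_C$. Then $|R'(x)|\leq C/x$, so (\ref{eq:phi}) converges absolutely for $g=R$ and $x=1$. Each $R\circ\varphi_t$ is in $\cR_C$, because $0<\arg\varphi_t(z)\leq\arg z$. These functions have imaginary part bounded by $C\pi$, so $R(\varphi_t(z))-R(\varphi_t(1))$ is bounded on compact subsets of the cut plane, uniformly in $t$. Hence (\ref{eq:phi}) converges locally uniformly there, and $\cA_kR\in\cR_C$.
\end{proof}

\begin{corollary}
\label{cor:rate}
Theorem~\ref{thm:her} applies to the Gamma and Weibull distributions with shape $a\leq1$.
\end{corollary}
\begin{proof}
With unit scale, $1/r_{Y,1}(x)$ equals $\int_0^\infty\big(\frac{x}{x+t}\big)^{1-a}e^{-t}\,dt$ and $x^{1-a}/a$, respectively. Both are in $\CBF$ by Lemma~\ref{lem:cbf}.
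\end{proof}

\section{Criteria for the ordering}
\label{sec:ord}
Let $Y_a$, $a\in[\alpha,\beta]$, have densities $f_a(t)$ that are smooth in $(a,t)$. Assume that $\dE Y_a^n$ is smooth in $a$, and that $f_a$ and its partial derivatives decay faster than any power as $t\to\infty$, uniformly in $a$. Both of our families satisfy these conditions. Let $f_a^*(t)=t^nf_a(t)/\dE Y_a^n$, with tail $\overline F_a^*$, and put
$$
R_a(x)=\frac{\partial_a\overline F_a^*(x)}{xf_a^*(x)}.
$$

\begin{theorem}
\label{thm:pos}
Assume that $R_a\in\cR_C$ for all $a\in[\alpha,\beta]$, with a fixed $C$. If $s\geq2$, assume also that $1/r_{Y_a,1}\in\CBF$ for these $a$. Then $Y_\beta\preceq_sY_\alpha$.
\end{theorem}
\begin{proof}
The function $\xi(a,x)=\T_{Y_a,s}^{-1}(\T_{Y_\alpha,s}(x))$ solves $\partial_a\xi=v(a,\xi)$, where $v=-\partial_a\T_{Y_a,s}/\T_{Y_a,s}'$. For $s=1$ we have $v/x=R_a$. For $s\geq2$, write $\T_{Y_a,s}(x)=\int_x^\infty(1-x/t)^nf_a^*(t)\,dt$. As $\partial_af_a^*=-(tf_a^*R_a)'$, an integration by parts gives, with no assumption on $R_a$,
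\begin{equation}
\label{eq:vel}
\partial_a\T_{Y_a,s}(x)=\frac{nx}{\dE Y_a^n}\int_x^\infty(t-x)^{n-1}R_a(t)f_a(t)\,dt.
\end{equation}
By (\ref{eq:avg}), $v/x=\cA_n\cdots\cA_1R_a$, which is in $\cR_C$ by Theorem~\ref{thm:her}. Now apply Lemma~\ref{lem:flow}.
\end{proof}

The behaviour at the origin gives an obstruction. Put
$$
\eta_k(X)=\frac{\dE X^{k+1}\,\dE X^{k-1}}{(\dE X^k)^2}
$$
and, omitting the first term when $k=1$,
\begin{align*}
\Delta_k={}&(k-1)\big[\eta_k(Y)^2\eta_{k-1}(Y)-\eta_k(X)^2\eta_{k-1}(X)\big]\\
&-3k\,\eta_k(X)\big[\eta_k(Y)-\eta_k(X)\big].
\end{align*}

\begin{theorem}
\label{thm:neg}
Let $s\geq2$ and $1<\alpha<\beta$. Assume that $f_Y(x)/x^{\alpha-1}$ and $f_X(x)/x^{\beta-1}$ have finite positive limits at $0$.
\begin{itemize}
\item[a)] If $\alpha<2$, then $(-1)^sd_s^{(s+1)}$ takes negative values.
\item[b)] If $s=2$, then $d_s'''$ takes both signs. The same holds if $s=k+2\geq3$, $\eta_k(Y)>\eta_k(X)$ and $\Delta_k<0$.
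\end{itemize}
In each case $d_s\notin\CBF$.
\end{theorem}
\begin{proof}
Write $d=d_s$. The $s$-th derivative of an $s$-iterated tail is a positive multiple of $(-1)^s$ times the density. So both tails are $C^s$ on $[0,\infty)$, with negative first derivative, and $d$ is $C^s$ there too. Differentiating $\T_{X,s}(d)=\T_{Y,s}$ a total of $s$ times gives
$$
\T_{X,s}'(d)\,d^{(s)}=\T_{Y,s}^{(s)}-\T_{X,s}^{(s)}(d)\,(d')^s+E,
$$
where $E$ involves only derivatives of order less than $s$, and is therefore $C^1$. Hence, for some $K>0$,
$$
d^{(s)}(x)-d^{(s)}(0)=(-1)^{s+1}(K+o(1))x^{\alpha-1}+O(x),\qquad x\to0.
$$
This proves a). If $s=2$, then $E=0$ and $d''(x)\sim-Kx^{\alpha-1}$ for every $\alpha>1$, so $d''$ and $d'''$ both take negative values.

If $s=k+2\geq3$, rescale the variables so that both tails have slope $-1$ at $0$. Then $\T_{X,s}(x)=1-x+p_Xx^2/2-\tilde p_Xx^3/6+o(x^3)$, with
$$
p_X=\frac kn\,\eta_k(X),\qquad\tilde p_X=\frac{k(k-1)}{n^2}\,\eta_k(X)^2\eta_{k-1}(X),
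$$
and likewise for $Y$. Comparing coefficients, $d''(0)=p_X-p_Y<0$ and
$$
d'''(0)=\tilde p_Y-\tilde p_X-3p_X(p_Y-p_X)=\frac{k}{n^2}\Delta_k<0.
$$
In both situations of b), $d'''\leq0$ everywhere would keep $d''$ below a negative constant for large $x$. This is impossible, because $d$ is increasing.
\end{proof}

\section{Applications}
\label{sec:app}
From now on $Y$ has shape $\alpha$, $X$ has shape $\beta>\alpha$, and both have unit scale.

\subsection{Comparisons within the Gamma family}
Let $G_b$ be a Gamma variable with shape $b$, density $g_b$ and tail $\overline G_b$. In the notation of Theorem~\ref{thm:pos}, $R_a=S_{a+n}$, where $S_b(x)=\partial_b\overline G_b(x)/(xg_b(x))$.

\begin{lemma}
\label{lem:S}
For $b>0$ we have
$$
S_b(x)=\int_0^\infty\frac{\rho_b(c)}{x+c}\,dc,\qquad\rho_b(c)=\int_0^1u^{b-1}e^{-c(1-u)}\,du,
$$
and $S_b\in\cR_{1/b}$.
\end{lemma}
\begin{proof}
Call the first integral $S$. The functions $\rho_b$ and $c\rho_b'$ are $O(1/c)$ at infinity, and $c\rho_b'+(b+c)\rho_b=1$. The substitution $c=xu$ shows that $xS'(x)=\int_0^\infty c\rho_b'(c)(x+c)^{-1}dc$. Therefore
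$$
xS'+(b-x)S=\int_0^\infty\Big(\frac1{x+c}-\rho_b(c)\Big)dc=K-\log x
$$
for a constant $K$, that is, $(xg_bS)'=(K-\log x)g_b$. Since $xg_bS$ vanishes at $0$ and at $\infty$, we get $K=\dE\log G_b$. Hence $(xg_bS)'=-\partial_bg_b$, and $S=S_b$. The last assertion follows from $0<\rho_b\leq1/b$ and $-\int_0^\infty\im\frac{1}{z+c}\,dc=\arg z$.
\end{proof}

To go further we continue the tails analytically. Let $s\geq2$, write $\Phi_a=\T_{G_a,s}$, and put $q_a(y)=\Phi_a^{-1}(e^{-y})$ for $y>0$. As $\Phi_1(x)=e^{-x}$, we have $d_s=q_\beta$ when $\alpha=1$. Splitting the defining integral gives
\begin{equation}
\label{eq:P}
\Phi_a(z)=P_a(z)-\frac{(-1)^nz^{a+n}}{\Gamma(a+n)}\int_0^1(1-u)^nu^{a-1}e^{-zu}\,du,
\end{equation}
where $P_a(z)=\dE(G_a-z)^n/\dE G_a^n=1-\lambda_az+\cdots$ and $\lambda_a=n/(a+n-1)$. This continues $\Phi_a$ to the Riemann surface of the logarithm, analytically in $a$. We identify $\HH$ with $\{0<\arg z<\pi\}$ and give negative numbers the argument $\pi$. For $x>0$,
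\begin{equation}
\label{eq:AB}
\Phi_a(-x)=A_a(x)-e^{i\pi a}B_a(x),\qquad 0<\frac{A_a'}{A_a}\leq\frac nx<\frac{B_a'}{B_a}.
\end{equation}
Indeed, $A_a(x)=P_a(-x)$ has degree $n$ and positive coefficients, while $B_a$ is $x^{a+n}$ times a positive increasing function. With $\kappa_a=n!/\Gamma(a+n)$, we also have, on $\overline\HH$,
\begin{equation}
\label{eq:E}
\Phi_a(z)=\kappa_ae^{-z}\,\dE(z+G_s)^{a-1},\qquad\Phi_a'(z)=-\kappa_ae^{-z}\,\dE(z+G_n)^{a-1}.
\end{equation}

We need two local continuations of $q_a$. All the estimates are locally uniform in the shapes, and both continuations depend continuously on $a$.

\smallskip\noindent\textit{At infinity.} Rotating the path of the first integral in (\ref{eq:E}) by $\pi/3$ shows that $\Lambda_a=-\log\Phi_a$ satisfies
$$
\Lambda_a(z)=z-(a-1)\log z-\log\kappa_a+O(1/z),\qquad-\tfrac\pi4\leq\arg z\leq\tfrac{5\pi}4.
$$
By Rouch\'e's theorem, for large $|y|$ with $-\pi/8\leq\arg y\leq9\pi/8$, the equation $\Lambda_a(z)=y$ has exactly one solution in $|z-y|<|y|/10$. This solution continues $q_a$, and
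\begin{equation}
\label{eq:inf}
q_a(y)=y+(a-1)\log y+\log\kappa_a+o(1).
\end{equation}

\noindent\textit{At the origin.} By (\ref{eq:P}), $\Phi_a(z)=1-\lambda_az+o(z)$. So, for small $|y|$ in the same sector, $\Phi_a(z)=e^{-y}$ has exactly one solution in $|\lambda_az-y|<|y|/10$, and it continues $q_a$. Thus $d_s=q_\beta\circ(-\log\Phi_\alpha)$ continues to small $z\in\overline\HH$, with $d_s(z)\sim\mu z$ and $\mu=\lambda_\alpha/\lambda_\beta$. Taking imaginary parts in $\Phi_\beta(d_s(-x))=\Phi_\alpha(-x)$ and using (\ref{eq:P}), we find, as $x\downarrow0$,
\begin{equation}
\label{eq:zero}
(\lambda_\beta+o(1))\im d_s(-x)=\sin(\pi\alpha)B_\alpha(x)-(\sin(\pi\beta)+o(1))B_\beta(\mu x).
\end{equation}

\begin{proposition}
\label{prop:Gpos}
Let $0<\alpha<\beta$. Then $G_\beta\preceq_1G_\alpha$. If $\alpha\leq1$ and $\beta\leq2$, then $G_\beta\preceq_sG_\alpha$ for every $s$.
\end{proposition}
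\begin{proof}
Theorem~\ref{thm:pos}, Corollary~\ref{cor:rate} and Lemma~\ref{lem:S} settle the cases $s=1$ and $\beta\leq1$. By transitivity and closure under limits, it remains to show that $q_\beta\in\CBF$ for $s\geq2$ and $1<\beta<2$.

For $z\in\overline\HH$ and $t>0$, the number $(z+t)^{\beta-1}$ lies in the cone $0\leq\arg\leq\pi(\beta-1)$, whose opening is less than $\pi$. So both expectations in (\ref{eq:E}) are nonzero and lie in that cone. Hence $\Lambda_\beta$ is continuous on $\overline\HH$, has no critical point in $\HH$, tends to $\infty$ with $z$, and satisfies $\im\Lambda_\beta\leq0$ on the real line. It is therefore a proper local homeomorphism, and so a covering, from $\{z\in\HH:\im\Lambda_\beta(z)>0\}$ onto $\HH$. Since $\HH$ is simply connected, the local inverse $q_\beta$ extends to a holomorphic map from $\HH$ to $\HH$.
\end{proof}

For shapes larger than $2$, critical points of $\Phi_a$ obstruct this continuation. The next lemma describes how the critical values move.

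\begin{lemma}
\label{lem:crit}
Let $s\geq2$, $a>1$, $0<\arg z\leq\pi$ and $\Phi_a'(z)=0$. Then $\Phi_a(z)\neq0$, $\Phi_a''(z)\neq0$, and
$$
\im\frac{\partial_a\Phi_a(z)}{\Phi_a(z)}<0.
$$
\end{lemma}
\begin{proof}
Integrating the derivative of $(t-x)^{n-1}t^ae^{-t}$ over $t>x$, and continuing analytically, gives
$$
z\Phi_a''+(z+1-a-n)\Phi_a'=n\Phi_a.
$$
By uniqueness for this equation, $\Phi_a(z)\neq0$ at the critical point, and $z\Phi_a''(z)=n\Phi_a(z)\neq0$.

If $z=-x<0$, then (\ref{eq:AB}) forces $e^{i\pi a}=1$ and $A_a'(x)=B_a'(x)$. It follows that $\Phi_a(z)=A_a(x)-B_a(x)>0$, while $\im\partial_a\Phi_a(z)=-\pi B_a(x)<0$.

Now let $z\in\HH$. Put $\nu=a-1$ and $w(t)=g_n(t)(z+t)^\nu$. By (\ref{eq:E}), $\int_0^\infty w=0$ and
$$
\Phi_a(z)=\frac zn\Phi_a''(z)=-\frac zn\kappa_ae^{-z}D,\qquad\text{where }D=\nu\int_0^\infty\frac{w(t)}{z+t}\,dt\neq0.
$$
The continuation of (\ref{eq:vel}) to $\HH$, together with Lemma~\ref{lem:S}, then gives
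$$
\frac{\partial_a\Phi_a(z)}{\Phi_a(z)}=-n\int_0^\infty\rho_{a+n}(c)F(c)\,dc,\qquad F(c)=\frac1D\int_0^\infty\frac{w(t)}{z+c+t}\,dt.
$$
It suffices to prove that $\im F(c)>0$ for every $c>0$.

We have $w'=\big(\frac{n-1}t+\frac\nu{z+t}-1\big)w$. Integrating this gives $w(0)+(n-1)\int_0^\infty w(t)\,dt/t=-D$, where the integral term is omitted if $n=1$. An integration by parts gives
$$
DF'(c)=-\frac{w(0)}{z+c}-\int_0^\infty\frac{w'(t)}{z+c+t}\,dt.
$$
Expanding in partial fractions, we obtain
$$
F'(c)=\Big(1+\frac\nu c+\frac{n-1}{z+c}\Big)F(c)+\frac1{z+c}-\frac1c.
$$
The homogeneous solution $e^cc^\nu(z+c)^{n-1}$ is unbounded as $c\to\infty$, whereas $F$ is bounded, so we may integrate from infinity. If $n=1$, this yields
$$
F(c)=\int_c^\infty\Big(\frac cu\Big)^\nu e^{c-u}\Big(\frac1u-\frac1{z+u}\Big)du,
$$
which has positive imaginary part. If $n\geq2$, the function $1+(n-1)F$ satisfies the same linear equation with free term $-1-(\nu+n-1)/c$. Hence
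$$
1+(n-1)F(c)=\int_0^\infty\omega(r)\Big(1+\frac r{z+c}\Big)^{1-n}dr,
$$
where
$$
\omega(r)=\Big(1+\frac{\nu+n-1}{c+r}\Big)\Big(1+\frac rc\Big)^{-\nu}e^{-r}.
$$
The first two factors of $\omega$ are completely monotone, so $\omega$ is a mixture of the functions $e^{-\lambda r}$, $\lambda\geq1$, by a finite positive measure. For each such $\lambda$,
$$
\int_0^\infty e^{-\lambda r}\Big(1+\frac r{z+c}\Big)^{1-n}dr=\dE\,\frac1{\lambda+G_{n-1}/(z+c)}
$$
has positive imaginary part. Thus $\im F(c)>0$.
\end{proof}

Keep $s\geq2$ fixed and write $\HH_h=\{\im y>h\}$. For $a\geq1$, let $h(a)$ be the smallest $h\geq0$ such that the branch (\ref{eq:inf}) continues to a holomorphic function without zeros on $\HH_h$. We still call it $q_a$, and regard it as taking values in the Riemann surface of the logarithm. Then $\Phi_a(q_a(y))=e^{-y}$ on $\HH_{h(a)}$, and in particular $\Phi_a'(q_a(y))\neq0$. By Proposition~\ref{prop:Gpos}, $h=0$ on $[1,2]$.

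\begin{lemma}
\label{lem:height}
For $a\geq1$, $q_a$ maps $\HH_{h(a)}$ into $\HH$. Consequently, if $1\leq\alpha<\beta$ and $G_\beta\preceq_sG_\alpha$, then $h(\beta)\leq h(\alpha)$.
\end{lemma}
\begin{proof}
Let $h_1>h(a)$. By (\ref{eq:inf}), the set of $y$ with $\im y\geq h_1$ and $\arg q_a(y)\notin(0,\pi)$ is compact. Suppose it is not empty, and take a highest point $y_0$ in it. Along the horizontal line through $y_0$ we have $0\leq\arg q_a\leq\pi$, and $q_a(y_0)$ is real. So $q_a'(y_0)$ is real, and so is $(\Phi_a'/\Phi_a)(q_a(y_0))=-1/q_a'(y_0)$.

By (\ref{eq:AB}), either $q_a(y_0)>0$ or $a$ is an integer. In both cases $\Phi_a$ is real on a real interval around $q_a(y_0)$, with nonzero derivative. Hence $q_a(y_0+t)$ is real for small real $t$, and so for all real $t$. This contradicts (\ref{eq:inf}).

For the second assertion, $d_s\circ q_\alpha$ is then a continuation of $q_\beta$ to $\HH_{h(\alpha)}$ without zeros.
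\end{proof}

\begin{lemma}
\label{lem:mono}
The function $h$ is strictly increasing on $[2,\infty)$.
\end{lemma}
\begin{proof}
\textit{Step 1: $h$ is upper semicontinuous.} Let $h_1>h(a_0)$. On the compact set $\{\im y\geq h_1,\ |y|\leq M\}$ we have $\Phi_{a_0}'(q_{a_0})\neq0$. For $a$ near $a_0$, the implicit function theorem gives there a unique solution of $\Phi_a(q)=e^{-y}$ close to $q_{a_0}$, and this solution is holomorphic. If $M$ is large, it agrees with the branch (\ref{eq:inf}) near $|y|=M$. So $h(a)\leq h_1$, and $q_a\to q_{a_0}$ on $\HH_{h_1}$ as $a\to a_0$.

\textit{Step 2: a positive height is caused by a critical point.} Assume $h_0=h(a_0)>0$, and write $q=q_{a_0}$. By (\ref{eq:inf}) and compactness, there is a point $y_*$ with $\im y_*=h_0$ across which $q$ has no holomorphic extension without zeros. By Lemma~\ref{lem:height}, we may choose $y_j\to y_*$ in $\HH_{h_0}$ such that $z_j=q(y_j)$ converges to some $z_*\in\overline\HH\cup\{\infty\}$.

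If $z_*=\infty$, then $\Lambda_{a_0}(z_j)=y_j+2\pi i\ell_j$, with integers $\ell_j\to+\infty$. For large $j$, the uniqueness of the branch at infinity gives $q(y)=q(y+2\pi i\ell_j)$ near $y_j$. So $q$ is periodic, contrary to (\ref{eq:inf}).

If $z_*=0$, then $e^{-y_*}=1$ and $y_j-y_*\sim\lambda_{a_0}z_j$. So $y\mapsto q(y_*+y)$ agrees, near $y_j-y_*$, with the branch at the origin. It thus continues the real function $q_{a_0}$ to $\HH$ without zeros, contrary to $h_0>0$.

Hence $z_*$ is finite and nonzero. If $\Phi_{a_0}'(z_*)\neq0$, the local inverse at $z_*$ would extend $q$ across $y_*$. So $z_*$ is a critical point, and $0<\arg z_*\leq\pi$.

\textit{Step 3: if $h_0>0$, then $h(a)>h_0$ for $a$ slightly larger than $a_0$.} By Lemma~\ref{lem:crit}, $z_*$ belongs to a smooth curve $z(a)$ of critical points of $\Phi_a$. Write $\Phi_a(z(a))=e^{-y(a)}$, with $y(a_0)=y_*$. The same lemma gives $\im y'(a_0)>0$.

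Choose small discs $U$ about $z_*$ and $V$ about $y_*$ such that, for $y\in V$ and $a$ near $a_0$, the function $\Phi_a-e^{-y}$ has no zero on $\partial U$ and exactly two in $U$, counted with multiplicity. Fix $y_j\in V$ with $z_j\in U$. Suppose that $a>a_0$ is close to $a_0$ and $h(a)\leq h_0$. Then $q_a(y_j)\in U$ by Step~1, so $q_a(V\cap\HH_{h_0})\subset U$ by connectedness. Now $y(a)\in V\cap\HH_{h_0}$, and the double zero $z(a)$ is the only zero of $\Phi_a-e^{-y(a)}$ in $U$. Thus $q_a(y(a))=z(a)$, which contradicts $\Phi_a'(q_a)\neq0$.

\textit{Step 4: conclusion.} For $2<a<3$, formula (\ref{eq:zero}) with $\alpha=1$ and $\beta=a$ gives $\im q_a(-x)<0$ for small $x$. By Lemma~\ref{lem:height}, $h(a)>0$. Given $b>2$, take any $a_1\in(2,3)$ with $a_1<b$. By Step~1, $h$ attains its maximum on $[a_1,b]$. This maximum is positive, so by Step~3 it is attained only at $b$. As $a_1$ can be arbitrarily close to $2$ and $h(2)=0$, the lemma follows.
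\end{proof}

\begin{proposition}
\label{prop:Gmain}
Let $s\geq2$ and $0<\alpha<\beta$.
\begin{itemize}
\item[a)] If $\beta\leq2$, then $G_\beta\preceq_sG_\alpha$ if and only if $\alpha\leq1$.
\item[b)] If $\beta>2$, there is $\tau_s(\beta)\in[0,1)$ such that $G_\beta\preceq_sG_\alpha$ if and only if $\alpha\leq\tau_s(\beta)$.
\item[c)] For fixed $s$, $\tau_s(\beta)\to1$ as $\beta\downarrow2$.
\item[d)] For fixed $\beta>2$, $\tau_s(\beta)=0$ for all sufficiently large $s$.
\end{itemize}
\end{proposition}
\begin{proof}
a) and b). The relation fails for $1<\alpha<2$ by Theorem~\ref{thm:neg}. By Lemmas~\ref{lem:height} and \ref{lem:mono}, it fails whenever $\alpha\geq1$ and $\beta>2$. With Proposition~\ref{prop:Gpos}, this gives a). For $\beta>2$, the set of admissible $\alpha$ is thus contained in $(0,1)$. It is closed in $(0,\beta)$ by Lemma~\ref{lem:cbf}. By Proposition~\ref{prop:Gpos} and transitivity, it contains every positive number below any of its elements. This gives b).

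\smallskip
c) Fix $\alpha<1$, and write $d^\beta$ for $d_s$. By (\ref{eq:AB}) and (\ref{eq:E}), $\Lambda_\alpha$ maps $\{0<\arg z\leq\pi\}$ into $\HH$. So $d^2=q_2\circ\Lambda_\alpha$ is holomorphic near each point of $\overline\HH\setminus\{0\}$, satisfies $\Phi_2'(d^2)\neq0$ there, and has positive imaginary part on the negative axis. By (\ref{eq:inf}), uniformly for $\beta\in[2,3]$,
$$
d^\beta(z)=z+(\beta-\alpha)\log z+\log(\kappa_\beta/\kappa_\alpha)+o(1),\qquad z\to\infty\text{ in }\overline\HH.
$$
This and (\ref{eq:zero}) provide $0<\varepsilon<M$, independent of $\beta\in[2,3]$, such that $d^\beta$ is defined on the parts of $\overline\HH$ where $|z|\leq\varepsilon$ or $|z|\geq M$, with positive imaginary part at their negative points.

For $\beta$ near $2$, the implicit function theorem continues $d^\beta$ across the half-annulus $\varepsilon/2\leq|z|\leq2M$, uniformly close to $d^2$, as in Step~1 above. Then $\im(d^\beta(z)-z)$ is harmonic and bounded on $\HH$, and is continuous and nonnegative on the real line. It is therefore nonnegative, and $d^\beta\in\CBF$.

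\smallskip
d) Suppose that $G_\beta\preceq_sG_{\alpha_s}$ for infinitely many $s$, with $\alpha_s\in(0,1)$. We pass to subsequences freely, and assume $\alpha_s\to\alpha_*\in[0,1]$. Since $d_s(0)=0$ and $d_s(x)/x\to1$ at infinity, (\ref{eq:cbf}) holds with $b_0=0$, $b_1=1$ and
$$
\int\frac{\sigma(dt)}t=d_s'(0)-1=\frac{\beta-\alpha_s}{\alpha_s+n-1}.
$$
For $\zeta\in\HH$, put $z=-s+\sqrt s\,\zeta$ and $\phi_s(\zeta)=(d_s(z)-z)/\sqrt s$. Then $\im\phi_s\geq0$. The inequality $|z+t|\geq t\im z/|z|$ gives $|\phi_s(\zeta)|\leq(\beta+o(1))/\im\zeta$, locally uniformly. By Montel's theorem we may assume $\phi_s\to\phi$, where $\im\phi\geq0$ and $|\phi(\zeta)|\leq\beta/\im\zeta$.

Let $J_{s,a}(\zeta)=\dE\big(\zeta+(G_s-s)/\sqrt s\big)^{a-1}$. By the central limit theorem and the boundedness of the standardized moments, $J_{s,a}(\zeta)\to J_a(\zeta)=\dE(\zeta+Z)^{a-1}$ locally uniformly in $(a,\zeta)\in\mathbb{R}\times\HH$, where $Z$ is standard normal. For $0\leq a\leq1$ these functions have no zeros in $\HH$, since they have negative imaginary part or are equal to $1$. By (\ref{eq:E}), the identity $\Phi_\beta(d_s)=\Phi_{\alpha_s}$ becomes
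\begin{equation}
\label{eq:clt}
e^{\sqrt s\,\phi_s(\zeta)}J_{s,\alpha_s}(\zeta)=\frac{\Gamma(\alpha_s+n)}{\Gamma(\beta+n)}\,s^{(\beta-\alpha_s)/2}\,J_{s,\beta}(\zeta+\phi_s(\zeta)).
\end{equation}
The right side tends to $0$ and $J_{\alpha_*}(\zeta)\neq0$, so $\re\phi\leq0$. The harmonic function $u=-\im(\phi^2)$ is thus nonnegative, and $u(it)=O(t^{-2})$. Harnack's inequality $u(it)\geq u(i)/t$, $t\geq1$, forces $u=0$. So $\phi$ is constant, and hence zero. By (\ref{eq:clt}) and Hurwitz's theorem, $J_\beta$ has no zeros in $\HH$.

Now put $\nu=\beta-1>1$. The function $f(t)=e^{-i\pi\nu/2}J_\beta(it)=\dE(t-iZ)^\nu$ is real and behaves like $t^\nu$ at infinity, so it must be positive for all $t>0$. Gaussian integration by parts gives $f''-tf'+\nu f=0$, whence
$$
\big(e^{-t^2/2}(tf'-f)\big)'=(1-\nu)te^{-t^2/2}f.
$$
Integrating over $(0,\infty)$ yields $f(0)<0$, a contradiction.
\end{proof}

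Combining Propositions~\ref{prop:Gpos} and \ref{prop:Gmain} gives the exact range in which the improvement is valid for all iterations.

\begin{corollary}
For $0<\alpha<\beta$, the relation $G_\beta\preceq_sG_\alpha$ holds for every $s$ if and only if $\alpha\leq1$ and $\beta\leq2$. Moreover, given $\alpha<1$ and an integer $s_0$, there is $\beta>2$ for which it holds for all $s\leq s_0$ and fails for all sufficiently large $s$.
\end{corollary}

In part of the negative range, the failure is already visible in the third derivative.

\begin{proposition}
Let $X$ and $Y$ be Gamma distributed, with $1<\alpha<\beta$. If $s\in\{2,3\}$, or if $4\leq s\leq\alpha$, then $d_s'''$ takes both signs.
\end{proposition}
\begin{proof}
Here $\eta_k(G_a)=1+1/(a+k-1)$ decreases with $a$, so Theorem~\ref{thm:neg} covers $s=2,3$. Otherwise, let $k=s-2$, $u=\alpha+k-2\geq2k$ and $w=\beta+k-2>u$. Using $\eta_{k-1}=1/(2-\eta_k)$, we get
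$$
\frac{\Delta_k}{\eta_k(Y)-\eta_k(X)}=\frac{4(k-1)}u\Big(1+\frac1w\Big)+\Big(\frac{4(k-1)}w-\frac{3k}{w+1}\Big)-3.
$$
The first term is less than $2$, and the second is at most $(k-1)/w<1$. So $\Delta_k<0$.
\end{proof}

\subsection{Comparisons within the Weibull family}
For this family $d_1(x)=x^{\alpha/\beta}$ is always in $\CBF$.

\begin{proposition}
Let $X$ and $Y$ be Weibull distributed, with $0<\alpha<\beta\leq1$. Then $X\preceq_sY$ for every $s$.
\end{proposition}
\begin{proof}
For shape $a\in[\alpha,\beta]$ we have $\overline F_a^*(x)=\overline G_b(x^a)$, where $b=1+n/a$. Hence
$$
R_a(x)=-\frac{\log x}a-\frac n{a^3}S_b(x^a).
$$
By Lemma~\ref{lem:S}, $0\leq-\im S_b(z^a)\leq(a/b)\arg z$ on $\HH$. It follows that
$$
\frac{\arg z}{a+n}\leq-\im R_a(z)\leq\frac{\arg z}a,
$$
so $R_a\in\cR_{1/\alpha}$. Apply Corollary~\ref{cor:rate} and Theorem~\ref{thm:pos}.
\end{proof}

\begin{proposition}
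Let $X$ and $Y$ be Weibull distributed, with $1<\alpha<\beta$, and let $s\geq2$. Then one of the inequalities $(-1)^{j-1}d_s^{(j)}\geq0$, $3\leq j\leq s+1$, fails, so $d_s\notin\CBF$. If $\alpha\geq2$ or $s\in\{2,3\}$, then $d_s'''$ takes both signs.
\end{proposition}
\begin{proof}
By part a) of Theorem~\ref{thm:neg}, only the last assertion needs proof. For shape $a>1$ the moments are $\Gamma(1+j/a)$. Euler's product and Frullani's integral give, for $j\geq1$,
\begin{equation}
\label{eq:eta}
\log\eta_j=\sum_{\ell\geq1}\log\frac{(\ell a+j)^2}{(\ell a+j)^2-1}=\int_0^\infty e^{-jt}\frac{4\sinh^2(t/2)}{t(e^{at}-1)}\,dt.
\end{equation}
Differentiating in $a$, we obtain
$$
L_j:=\log\frac{\eta_j(Y)}{\eta_j(X)}=\int_0^\infty e^{-jt}\chi(t)\,dt,\qquad\chi(t)=\int_\alpha^\beta\frac{\sinh^2(t/2)}{\sinh^2(at/2)}\,da.
$$
In particular $L_j>0$, and Theorem~\ref{thm:neg} covers $s=2,3$.

Let now $\alpha\geq2$ and $k=s-2\geq2$. The function $\chi$ is strictly decreasing, because $x\coth x$ is strictly increasing. So $L_j$ is strictly decreasing in $j$, while $jL_j=\int_0^\infty e^{-t}\chi(t/j)\,dt$ is strictly increasing. Thus $\theta=L_{k-1}/L_k$ satisfies $1<\theta<k/(k-1)$. With $u=e^{L_k}>1$,
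$$
\frac{\Delta_k}{\eta_k(X)^2}=(k-1)\eta_{k-1}(X)(u^{2+\theta}-1)-3k(u-1).
$$
The trapezoidal bound for the convex function $t^{1+\theta}$, together with $1+\theta\leq2\theta$, gives
$$
u^{2+\theta}-1\leq\tfrac12(2+\theta)(u-1)(1+u^{2\theta}).
$$
Since $\alpha\geq2$, we have $4\sinh^2(t/2)/(e^{\alpha t}-1)\leq(1-e^{-t})/2$, so (\ref{eq:eta}) yields $\eta_{k-1}(Y)^2\leq k/(k-1)$. As $1\leq\eta_{k-1}(X)\leq\eta_{k-1}(Y)$,
$$
\eta_{k-1}(X)(1+u^{2\theta})=\eta_{k-1}(X)+\frac{\eta_{k-1}(Y)^2}{\eta_{k-1}(X)}\leq1+\eta_{k-1}(Y)^2\leq\frac{2k-1}{k-1}.
$$
Altogether,
$$
\frac{\Delta_k}{\eta_k(X)^2(u-1)}\leq(2+\theta)\Big(k-\frac12\Big)-3k<\frac{2-k}{2(k-1)}\leq0,
$$
and part b) of Theorem~\ref{thm:neg} applies.
\end{proof}

\end{document}
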